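# Inverting the penalized Fischer-Burmeister system of a monotone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which residuals of the penalized Fischer-Burmeister (FB) system determine a point uniquely. Over a product of second-order cones, a residual has at most one preimage in every symmetric positive definite linear problem if and only if each of its blocks of dimension at least three lies in the cone or is a multiple of the identity. We then consider, over any symmetric cone, problems given by two jointly monotone $C^1$ mappings whose sum is a diffeomorphism. Under strict feasibility the system has a $C^1$ inverse on the whole interior of the cone. This leads to a globalization of the penalized FB Newton method by a step size rule. With slack variables and an explicit starting point, the iterates converge to a weighted center of the solution set whenever that set is nonempty. If the Jacobians are locally Lipschitz and a local error bound holds, the convergence is R-quadratic, provided that the solution is unique or the weight of the FB term is below a problem-dependent threshold. Strict complementarity is not required.

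**Keywords** Second-order cone · Symmetric cone · Penalized Fischer-Burmeister function · Damped Newton method · Error bound

## 1 Introduction

Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra with identity $e$ and cone of squares $\mathcal K$. Given $F,G:\mathbb V\to\mathbb V$, we seek $\zeta$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

The main example is a product $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$ of second-order cones (SOCs) $\mathcal K^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}: x_1\ge\|x_2\|\}$, with the product $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$ in each block. We call (1) *monotone* if it satisfies the following assumption.

**Assumption 1.1** $F$ and $G$ are $C^1$, $\langle F(\zeta)-F(\zeta'),G(\zeta)-G(\zeta')\rangle\ge0$ for all $\zeta,\zeta'$, and $F+G$ is a diffeomorphism of $\mathbb V$.

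This holds if $G$ is the identity and $F$ is $C^1$ and monotone. It also holds for the reformulation $F(\zeta)=\bar x+\Pi\zeta$, $G(\zeta)=\nabla g(F(\zeta))-(I-\Pi)\zeta$ of a cone program with convex $C^2$ objective $g$, where $\Pi$ is an orthogonal projector [17, (4)]. Indeed, $\Pi(F+G)$ is a strongly monotone function of $\Pi\zeta$, and $(I-\Pi)(F+G)$ is $-(I-\Pi)\zeta$ plus a function of $\Pi\zeta$.

For $\rho\in(0,1)$, the FB function and the penalized FB function are

$$\phi_{\rm FB}(x,y)=x+y-(x^2+y^2)^{1/2},\qquad \phi_\rho(x,y)=\rho\,\phi_{\rm FB}(x,y)+(1-\rho)\,x_+\circ y_+,$$

where $x_+$ is the projection of $x$ onto $\mathcal K$. The latter is due to Chen, Chen and Kanzow [4] in the scalar case. It was studied on symmetric cones by Kum and Lim [12], and on SOCs by Pan, Chen, Kum and Lim [17], who applied Newton's method to

$$\Phi_\rho(\zeta):=\phi_\rho(F(\zeta),G(\zeta))=0 .$$

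They showed that $\|\Phi_\rho\|^2$ has bounded level sets for strictly feasible monotone problems. They also found that it need not be continuously differentiable, and therefore left the globalization of the method open.

A short Newton step moves the residual along the segment to the origin. So it is natural to ask: *for which $c$ does the equation $\Phi_\rho(\zeta)=c$ determine $\zeta$, and what becomes of $\zeta$ as $c$ shrinks along a ray?* We obtain the following answers.

- Over a product of SOCs, $c$ has at most one preimage in every symmetric positive definite linear problem exactly when $c_i\in\mathcal K^{n_i}\cup\mathbb Re$ for all blocks with $n_i\ge3$ (Theorem 3.2).
- For a strictly feasible monotone problem, $\Phi_\rho$ has a $C^1$ inverse on $\operatorname{int}\mathcal K$. Along each ray of $\operatorname{int}\mathcal K$ the inverse converges to a solution, which we identify (Theorems 4.1 and 4.2).
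- For every solvable monotone problem and every $\rho\in(0,1)$, a damped Newton method for the system with slack variables converges to a solution from an explicit starting point (Theorem 5.1).
- If, in addition, $F'$ and $G'$ are locally Lipschitz and a local error bound holds at the solutions, the convergence is R-quadratic. This holds for all $\rho$ when the solution is unique, and for all sufficiently small $\rho$ otherwise (Theorem 6.2).

The model for Theorem 4.1 is the homeomorphism theorem for the product $x\circ y$, due to Monteiro and Pang [14] for semidefinite matrices and to Yoshise [21] for symmetric cones. It corresponds to $\rho=0$. In that case the central path of a $C^\infty$ convex program may oscillate with infinite variation [9]. Without strict complementarity its limit need not be the analytic center [11], and Newton steps give only linear convergence [15]. At $\rho=1$ the inverse need not exist, since $\phi_{\rm FB}(1,\zeta)<1$ for all real $\zeta$. Thus our results use both terms of $\phi_\rho$.

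For the FB system of a cone program, nonsingularity of the Clarke Jacobian amounts to strong regularity [16]; see also [3]. Recent Newton-type methods for semidefinite programs relax this requirement by a correction step that thresholds eigenvalues [1, 5, 7]. The closest to ours is [5], a regularized method for linear semidefinite programs that converges superlinearly under an error bound. The papers [1, 7] allow nonconvex programs and use second-order conditions. Our method needs monotonicity, but it covers nonlinear problems on all symmetric cones and uses the plain Newton direction, with no regularization, centering or thresholding.

We write $x\succeq y$ and $x\succ y$ for $x-y\in\mathcal K$ and $x-y\in\operatorname{int}\mathcal K$. The semidefinite order of self-adjoint operators is denoted by $\ge$ and $>$. We put $L_xu=x\circ u$, $P_x=2L_x^2-L_{x^2}$ and $x_-=x-x_+$, and $\lambda_{\min}(x)$ is the least spectral value of $x$. A pair $(x,y)$ is *complementary* if $x,y\succeq0$ and $\langle x,y\rangle=0$. Problem (1) is *strictly feasible* if $F(\zeta),G(\zeta)\succ0$ for some $\zeta$. Its solution set is $\mathcal Z$, and $\mathcal S=\{(F(\zeta),G(\zeta)):\zeta\in\mathcal Z\}$.

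## 2 Preliminaries

This section collects the facts about Jordan algebras and monotone problems that we need. Parts (a) and (b) of the first lemma are in [6, Chaps. II–III], and parts (c) and (d) are in [10].

**Lemma 2.1**

(a) *$\mathcal K$ is self-dual. Moreover, $x\succeq0$ iff $L_x\ge0$, and $x\succ0$ iff $L_x>0$.*

(b) *$P_x\mathcal K\subseteq\mathcal K$, $P_xe=x^2$ and $\exp(L_x)=P_{\exp(x/2)}$. If $x\succ0$, then $P_x>0$ and $P_x^{-1}=P_{x^{-1}}$.*

(c) *If $u\succeq0$ and $u^2\succeq x^2$, then $u\succeq x$.*

(d) *$(x,y)$ is complementary iff $\phi_{\rm FB}(x,y)=0$. In that case $x\circ y=0$, $x$ and $y$ have a common Jordan frame, and $L_xL_y=L_yL_x$.*

For $u\succ0$ we have $L_u^{-1}=\int_0^\infty\exp(-tL_u)\,dt$ and $L_u^{-1}e=u^{-1}$. Hence

$$L_u^{-1}\mathcal K\subseteq\mathcal K,\qquad L_u^{-1}c\succeq\lambda_{\min}(c)\,u^{-1}. \tag{2}$$

For SOCs, part (a) of the next lemma goes back to Fukushima, Luo and Tseng [8]. We include a proof that covers all symmetric cones.

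**Lemma 2.2** *Let $z=N(x,y):=(x^2+y^2)^{1/2}$.*

(a) *$L_x^2+L_y^2\le L_z^2$.*

(b) *If $z\succ0$, then $N$ is smooth near $(x,y)$, $N'(x,y)(u,v)=L_z^{-1}(L_xu+L_yv)$ and $\|N'(x,y)\|\le1$.*

(c) *$\|N(x,y)-N(x',y')\|^2\le\|x-x'\|^2+\|y-y'\|^2$.*

(d) *If $y\succ0$, then $\|L_z^{-1}L_x\|^2\le1-\lambda_{\min}(y)^2/\|L_z\|^2$, and $\|N(x,y)-N(x',y)\|<\|x-x'\|$ for $x'\ne x$.*

*Proof* (a) By continuity we may assume $z\succ0$. The operator $P_z^{-1}(P_x+P_y)$ preserves $\mathcal K$ and fixes $e$. It therefore maps the bounded neighborhood $\{u:-e\preceq u\preceq e\}$ of $0$ into itself, so its spectral radius is at most 1. It is similar to the self-adjoint operator $P_z^{-1/2}(P_x+P_y)P_z^{-1/2}$, and thus $P_x+P_y\le P_z$. Now add $L_{x^2}+L_{y^2}=L_{z^2}$.

(b) Apply the implicit function theorem to $z^2=x^2+y^2$. By (a), $N'N'^*\le I$.

(c) If $x$ is invertible, then $N\succ0$ at all but finitely many points of the segment from $(x,y)$ to $(x',y')$, and we integrate (b). The general case follows by continuity.

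(d) By (a), $L_z^{-1}L_x^2L_z^{-1}\le I-\lambda_{\min}(y)^2L_z^{-2}$. This gives the first claim, and integration gives the second. □

**Lemma 2.3** *Under Assumption 1.1, $\mathcal S$ is convex, and $\langle x,y'\rangle=0$ for all $(x,y),(x',y')\in\mathcal S$.*

*Proof* Monotonicity gives $0\le-\langle x,y'\rangle-\langle x',y\rangle$, so both products vanish. Hence every point $(x_t,y_t)$ of the segment between the two pairs is complementary. For any $\zeta$, the function $t\mapsto\langle x_t-F(\zeta),y_t-G(\zeta)\rangle$ is affine and nonnegative at both ends, hence nonnegative. Choosing $\zeta$ with $(F+G)(\zeta)=x_t+y_t$ yields $x_t=F(\zeta)$ and $y_t=G(\zeta)$. □

## 3 Residuals with a unique preimage

In this section we show that $\phi_\rho$ is a difference of two squares wherever its value lies in $\mathcal K$, and we use this to answer the first question. With a pair $(x,y)$ we always associate

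$$s=x+y,\qquad z=N(x,y),\qquad f=s-z=\phi_{\rm FB}(x,y),\qquad p=\tfrac12(s+z).$$

Then $x\circ y=\frac12(s^2-z^2)=p\circ f$. We also put $\kappa=\rho/(1-\rho)$ and

$$E_c(u):=L_{\rho e+(1-\rho)u}^{-1}\,c\qquad(u\succeq0).$$

**Proposition 3.1** *Suppose that $c:=\phi_\rho(x,y)\succeq0$. Then $x,y\succeq0$, and*

$$(s+\kappa e)^2=(z+\kappa e)^2+\frac{2}{1-\rho}\,c, \tag{3}$$

$$x,\,y\succeq f=E_c(p)\succeq0,\qquad y\succeq E_c(x),\qquad x\succeq E_c(y), \tag{4}$$

$$\rho\|f\|\le\|c\|,\qquad(1-\rho)\langle x,y\rangle\le\langle e,c\rangle. \tag{5}$$

*If $c\succ0$, then $x,y,z\succ0$.*

*Proof* As in [17, Lemma 2.2], we use $x_-\circ x_+=0$ and $z\succeq y$ to get

$$0\ge\langle x_-,c\rangle=\rho\|x_-\|^2+\rho\langle x_-,y-z\rangle\ge\rho\|x_-\|^2 .$$

So $x\succeq0$, and likewise $y\succeq0$. Therefore

$$c=\rho(s-z)+\tfrac{1-\rho}2(s^2-z^2)=(\rho e+(1-\rho)p)\circ f .$$

The first equality is (3). The second gives $f=E_c(p)$ and $\rho\|f\|\le\|c\|$, and $f\succeq0$ by (2). Since $z\succeq x$ and $z\succeq y$, we have $x,y\succeq f$. In particular $c\preceq(\rho e+(1-\rho)x)\circ y$, so $y\succeq E_c(x)$ by (2). The bound on $x$ is symmetric. Next, $\langle e,c\rangle=\rho\langle e,f\rangle+(1-\rho)\langle x,y\rangle$ completes (5). If $c\succ0$, then $f\succ0$ by (2), which gives the last claim. □

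By (3), $s$ is obtained from $(x,y)$ by applying $N$ twice:

$$z=N(x,y),\qquad s+\kappa e=N(z+\kappa e,m),\qquad m:=\Big(\frac{2c}{1-\rho}\Big)^{1/2}. \tag{6}$$

**Theorem 3.1** *If $c=\phi_\rho(x,y)$ and $c'=\phi_\rho(x',y')$ belong to $\mathcal K$, then*

$$(1-\rho)\langle x-x',y-y'\rangle\le\|c^{1/2}-c'^{1/2}\|^2 .$$

*Proof* By (6) and Lemma 2.2(c),

$$\|s-s'\|^2\le\|z-z'\|^2+\|m-m'\|^2\le\|x-x'\|^2+\|y-y'\|^2+\|m-m'\|^2.$$

Expanding the left side gives the result. □

Taking $c=c'$ shows that a residual in $\mathcal K$ has at most one preimage in a strictly monotone problem. On SOCs this fails for almost every other residual.

**Theorem 3.2** *Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$, $\rho\in(0,1)$ and $c=(c_1,\dots,c_r)$. The following are equivalent.*

(a) *$c_i\in\mathcal K^{n_i}\cup\mathbb Re$ for each $i$ with $n_i\ge3$.*

(b) *$\langle x-x',y-y'\rangle\le0$ whenever $\phi_\rho(x,y)=\phi_\rho(x',y')=c$.*

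(c) *For every symmetric positive definite $M$ and every $q$, the equation $\phi_\rho(M\zeta+q,\zeta)=c$ has at most one solution.*

*If $r=1$ and (a) fails, then for some such $M$ and $q$ the equation has a solution at which the Jacobian exists and is singular.*

*Proof* (a)⇒(b). It suffices to treat one block $\mathcal K^n$. If $n\le2$, the algebra is $\mathbb R$ or $\mathbb R\times\mathbb R$, and (b) holds because the scalar $\phi_\rho$ increases strictly when both arguments do. If $c\succeq0$, Theorem 3.1 applies.

There remains $c=-\mu e$ with $\mu>0$. We claim that the vector parts $x_2,y_2$ are linearly dependent. This is clear if $x=0$ or $y=0$. Otherwise $z$, $z-x$ and $z-y$ are nonzero elements of $\mathcal K^n$, so $z_1>\max\{0,x_1,y_1\}$. We have $z_2=(x_1x_2+y_1y_2)/z_1$, and $(x_+)_2$, $(y_+)_2$ are nonnegative multiples of $x_2$, $y_2$. So the vector part of $\phi_\rho(x,y)$, which is zero, is a combination of $x_2$ and $y_2$ with positive coefficients. This proves the claim.

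Thus $x$ and $y$ share a Jordan frame. The scalar $\phi_\rho$ is negative at each pair of corresponding spectral values, so these are not both positive. Hence $x_+\circ y_+=0$ and $s-z=c/\rho$. For two such pairs $s-s'=z-z'$, and Lemma 2.2(c) gives (b).

(b)⇒(c) is immediate.

(c)⇒(a). If $\langle u,v\rangle>0$, the matrix

$$M=I-\frac{vv^T}{\|v\|^2}+\frac{uu^T}{\langle u,v\rangle} \tag{7}$$

is symmetric positive definite and $Mv=u$. So a violation of (b) yields a violation of (c), by taking $(u,v)=(x-x',y-y')$ and $q=x-My$. Every block equation $\phi_\rho(x_i,y_i)=c_i$ has a solution with $x_i=y_i$, because the scalar map $t\mapsto\phi_\rho(t,t)$ is onto. It is therefore enough to violate (b) in one block with $n\ge3$ and $c\notin\mathcal K^n\cup\mathbb Re$.

Such a $c$ lies in a three-dimensional subalgebra, which we identify with the symmetric $2\times2$ matrices. Since $\phi_\rho(\kappa X,\kappa Y)=\rho\kappa\,[\phi_{\rm FB}(X,Y)+X_+\circ Y_+]$, we may study

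$$\phi_{\rm FB}(X,Y)+X_+\circ Y_+=C:=c/(\rho\kappa). \tag{8}$$

The matrix $C$ has a negative eigenvalue and is not scalar. After a small rotation of an eigenbasis, $C_{22}<0<C_{12}$. We look for solutions of the form

$$X=\begin{pmatrix}1/\varepsilon&0\\0&\xi\end{pmatrix},\qquad Y=\varepsilon\beta\begin{pmatrix}t^2&t\\t&1\end{pmatrix}-\gamma\begin{pmatrix}1&-t\\-t&t^2\end{pmatrix},\qquad \varepsilon,\beta,\gamma,t>0>\xi .$$

For these, $X_+\circ Y_+=\beta\left(\begin{smallmatrix}t^2&t/2\\t/2&0\end{smallmatrix}\right)$. Let $A=X^2+Y^2$ and $Z=A^{1/2}=(A+\sqrt{\det A}\,I)/\operatorname{tr}Z$. The functions

$$D:=\varepsilon\sqrt{\det A}=\sqrt{(1+\varepsilon^2(Y^2)_{11})A_{22}-\varepsilon^2A_{12}^2},\qquad T:=\varepsilon\operatorname{tr}Z=\sqrt{1+2\varepsilon D+\varepsilon^2(\xi^2+\operatorname{tr}Y^2)}$$

extend analytically to $\varepsilon=0$. So do

$$Z_{12}=\frac{\varepsilon A_{12}}T,\qquad Z_{22}=\frac{\varepsilon A_{22}+D}T,\qquad Z_{11}-\frac1\varepsilon=\frac{T-1}\varepsilon-Z_{22},$$

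with values $0$, $\sqrt{A_{22}}$ and $0$ there. Hence (8) extends analytically to $\varepsilon=0$, where it reads

$$\beta t^2-\gamma=C_{11},\qquad(\tfrac12\beta+\gamma)t=C_{12},\qquad \xi-\sqrt{\xi^2+\gamma^2t^2(1+t^2)}-\gamma t^2=C_{22}. \tag{9}$$

The first two equations give $\gamma=(2C_{12}t-C_{11})/(1+2t^2)$ and $\beta t=2C_{12}-2\gamma t$. As $t$ decreases to $\max\{0,C_{11}/(2C_{12})\}$, we have $\gamma>0$ and $\gamma t\to0$. So on some interval of values of $t$ we have $\beta,\gamma>0$, and the third equation has a solution $\xi<0$ close to $C_{22}/2$. Fix $t$ in this interval with $\gamma'(t)\ne0$.

The Jacobian of (9) with respect to $(\beta,\gamma,\xi)$ has determinant $(t^3+t/2)(1-\xi/\sqrt{A_{22}})>0$. Thus (8) determines $\beta,\gamma,\xi$ as analytic functions of $(t,\varepsilon)$ near $(t,0)$. For a constant $\ell$, let $\partial=\partial_t+\ell\varepsilon^2\partial_\varepsilon$. Then $\partial X=\operatorname{diag}(-\ell,\partial\xi)$, and

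$$\lim_{\varepsilon\downarrow0}\operatorname{tr}(\partial X\,\partial Y)=\ell\gamma'(t)-\xi'(t)\,(\gamma t^2)'.$$

Choose $\ell$ to make this limit positive, and then a small $\varepsilon>0$. We obtain a smooth curve of solutions of $\phi_\rho=c$ whose tangent $(u,v)$ satisfies $\langle u,v\rangle>0$. Its short chords violate (b).

Finally, $X$ and $Y$ are invertible, so $\phi_\rho$ is differentiable on this curve, and its derivative annihilates $(u,v)$. With $M$ from (7), the vector $v$ lies in the kernel of the Jacobian of $\zeta\mapsto\phi_\rho(M\zeta+q,\zeta)$. □

## 4 The inverse mapping and its limits

In this section we invert the system on the interior of the cone. To cover problems that are not strictly feasible, we introduce slack variables:

$$H(w):=\big(\phi_\rho(x,y),\ x-F(\zeta),\ y-G(\zeta)\big),\qquad w=(x,y,\zeta).$$

Let $\Omega=\{w:\phi_\rho(x,y)\succ0\}$. By Proposition 3.1, $H$ is $C^1$ on the open set $\Omega$, and by (3),

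$$\phi_\rho'(x,y)(u,v)=(1-\rho)\big[L_{s+\kappa e}(u+v)-L_{z+\kappa e}N'(x,y)(u,v)\big]. \tag{10}$$

**Lemma 4.1** *Under Assumption 1.1, $H'(w)$ is nonsingular for all $w\in\Omega$. Moreover, $\lambda_{\min}(\phi_\rho(x,y))\,\|H'(w)^{-1}\|$ is bounded on bounded subsets of $\Omega$.*

*Proof* Let $H'(w)(u,v,\eta)=g=(g_1,g_2,g_3)$, and put

$$\delta=\frac{\lambda_{\min}(\phi_\rho(x,y))}{(1-\rho)\|L_{s+\kappa e}\|^2}.$$

By (6) and Lemma 2.2(d), $\|L_{s+\kappa e}^{-1}L_{z+\kappa e}\|\le\sqrt{1-2\delta}\le1-\delta$. So (10) gives

$$\|u+v\|\le(1-\delta)\|(u,v)\|+\|g\|/\rho .$$

On the other hand, $\langle u-g_2,v-g_3\rangle=\langle F'(\zeta)\eta,G'(\zeta)\eta\rangle\ge0$. This means $\|(u-g_2,v-g_3)\|\le\|u+v-g_2-g_3\|$, whence $\|(u,v)\|\le\|u+v\|+3\|g\|$. Therefore $\delta\|(u,v)\|\le(3+1/\rho)\|g\|$. Finally, $\eta=(F+G)'(\zeta)^{-1}(u+v-g_2-g_3)$. □

**Theorem 4.1** *Under Assumption 1.1, $H$ is a $C^1$ diffeomorphism of $\Omega$ onto $\operatorname{int}\mathcal K\times\mathcal D$, where*

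$$\mathcal D=\{(a,b):a+F(\zeta)\succ0\text{ and }b+G(\zeta)\succ0\text{ for some }\zeta\}.$$

*In particular, if (1) is strictly feasible, then $\Phi_\rho$ is a $C^1$ diffeomorphism of $\{\zeta:\Phi_\rho(\zeta)\succ0\}$ onto $\operatorname{int}\mathcal K$. Otherwise this set is empty.*

*Proof* By Proposition 3.1 and Lemma 4.1, $H$ is a local diffeomorphism of $\Omega$ into $\operatorname{int}\mathcal K\times\mathcal D$.

Let $H(w)=H(w')$ with $w,w'\in\Omega$. Then $\langle x-x',y-y'\rangle\ge0$ by monotonicity, so

$$\|z-z'\|\le\|(x-x',y-y')\|\le\|s-s'\|.$$

By (6) and Lemma 2.2(d), this forces $z=z'$. Then $s=s'$, $(x,y)=(x',y')$ and $\zeta=\zeta'$.

For surjectivity, fix $\bar\zeta$ and let $O$ be the open convex set of all $(c,a,b)$ such that $c$, $\bar a:=a+F(\bar\zeta)$ and $\bar b:=b+G(\bar\zeta)$ lie in $\operatorname{int}\mathcal K$. The set $H(\Omega)\cap O$ is open and contains $H(e,e,\bar\zeta)$. Whenever $H(w)=(c,a,b)$, monotonicity gives $\langle x-\bar a,y-\bar b\rangle\ge0$, that is,

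$$\langle x,\bar b\rangle+\langle y,\bar a\rangle\le\langle x,y\rangle+\langle\bar a,\bar b\rangle. \tag{11}$$

By (5) and (11), $x$ and $y$ stay bounded while $H(w)$ stays in a compact subset of $O$. So does $\zeta=(F+G)^{-1}(x+y-a-b)$. Hence $H(\Omega)\cap O$ is closed in $O$, and thus equals $O$. The statement on $\Phi_\rho$ is the case $a=b=0$. □

We next let the residual tend to zero. The proof adapts the classical argument of McLinden [13] for the central path. Here (4) makes strict complementarity unnecessary.

**Theorem 4.2** *Let Assumption 1.1 hold and $\mathcal Z\neq\emptyset$. Suppose that $\tau_k\downarrow0$ and $H(w^k)/\tau_k\to(c,a,b)$ with $c\succ0$. Suppose also that $a,b\succ0$, or that (1) is strictly feasible. Then $w^k$ converges to a point $(x^*,y^*,\zeta^*)$ with $\zeta^*\in\mathcal Z$, and $(x^*,y^*)$ is the unique element of $\mathcal S$ such that*

$$\langle b-E_c(x^*),\bar x-x^*\rangle+\langle a-E_c(y^*),\bar y-y^*\rangle\ge0\qquad\forall(\bar x,\bar y)\in\mathcal S. \tag{12}$$

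*Proof* Write $H(w^k)=\tau_k(c^k,a^k,b^k)$, so that $c^k\succ0$ for large $k$. For $(\bar x,\bar y)\in\mathcal S$, inequality (11) becomes

$$\frac{\langle x^k,\bar y\rangle+\langle\bar x,y^k\rangle-\langle x^k,y^k\rangle}{\tau_k}\le\langle b^k,\bar x-x^k\rangle+\langle a^k,\bar y-y^k\rangle+\tau_k\langle a^k,b^k\rangle. \tag{13}$$

The left side is bounded below by (5). So $\{w^k\}$ is bounded if $a,b\succ0$. In the other case boundedness follows from (11) with a strictly feasible $\bar\zeta$.

Pass to a subsequence with limit $w^*$. Then $H(w^*)=0$, so $(x^*,y^*)\in\mathcal S$ and $p^k\to x^*+y^*$. By (4),

$$x^k/\tau_k\succeq E_{c^k}(y^k),\qquad y^k/\tau_k\succeq E_{c^k}(x^k),\qquad \langle x^k,y^k\rangle/\tau_k=\langle p^k,E_{c^k}(p^k)\rangle .$$

For $u\succeq0$ we have

$$\langle u,E_c(u)\rangle=\langle\chi(u),c\rangle,\qquad\chi(t):=\frac t{\rho+(1-\rho)t}, \tag{14}$$

where $\chi$ acts on the spectral values. Since $\chi(0)=0$, Lemma 2.1(d) gives $\chi(x^*+y^*)=\chi(x^*)+\chi(y^*)$. So the lower limit of the left side of (13) is at least $\langle E_c(x^*),\bar x-x^*\rangle+\langle E_c(y^*),\bar y-y^*\rangle$. This proves (12) for every cluster point.

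It remains to show that (12) has only one solution. For $x\succeq0$ put $u=\rho e+(1-\rho)x$ and $v=E_c(x)$. Then $u,v\succ0$ and $u\circ v=c$, so $u+v=N(u-v,2c^{1/2})$. If $x'\succeq0$ and $x'\ne x$, then $u'-v'\ne u-v$, and Lemma 2.2(d) gives $\langle u-u',v-v'\rangle<0$. Thus $-E_c$ is strictly monotone on $\mathcal K$, which implies uniqueness. □

For example, if (1) is strictly feasible, then $\Phi_\rho^{-1}(\tau e)$ converges as $\tau\downarrow0$ to the solution whose pair $(x,y)\in\mathcal S$ maximizes

$$\langle e,\ln(\rho e+(1-\rho)x)\rangle+\langle e,\ln(\rho e+(1-\rho)y)\rangle .$$

So $\rho$ plays the role of the shift in a modified barrier of Polyak's type [18].

## 5 A damped Newton method

In this section we choose step sizes that keep the residual in the interior of the cone. The method has two versions.

- **Version I.** Let $R=H$, $\omega=w$ and $\mathcal C=\mathcal K\times\mathcal K\times\mathcal K$. For any $\zeta^0$, an admissible start is $(\lambda e,\lambda e,\zeta^0)$ with $\lambda>0$ so large that $\lambda e\succ F(\zeta^0),G(\zeta^0)$.
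- **Version II.** Let $R=\Phi_\rho$, $\omega=\zeta$ and $\mathcal C=\mathcal K$. This damps the iteration [17, (9)] itself, and needs a start with $\Phi_\rho(\zeta^0)\succ0$. Here we write $w^k=(F(\zeta^k),G(\zeta^k),\zeta^k)$.

The scaled residual is allowed to drift by summable amounts. Wright and Ralph [19] use a related device in interior-point methods.

**Algorithm 5.1**

*Step 0.* Choose $\omega^0$ with $R(\omega^0)\in\operatorname{int}\mathcal C$. Put $\tau_0=1$, $\beta=\frac12\operatorname{dist}(R(\omega^0),\operatorname{bd}\mathcal C)$ and $B(\tau)=\beta/(1-\ln\tau)$.

*Step 1.* Solve $R'(\omega^k)d^k=-R(\omega^k)$.

*Step 2.* Let $\gamma_k$ be the largest of the numbers $\gamma=2^{-j}/\tau_k$, $j=0,1,\dots$, such that

$$\Big\|(1+\gamma)R\Big(\omega^k+\frac\gamma{1+\gamma}d^k\Big)-R(\omega^k)\Big\|\le\tau_k\Big[B(\tau_k)-B\Big(\frac{\tau_k}{1+\gamma}\Big)\Big]. \tag{15}$$

*Step 3.* Put $\omega^{k+1}=\omega^k+\frac{\gamma_k}{1+\gamma_k}d^k$ and $\tau_{k+1}=\tau_k/(1+\gamma_k)$. Increase $k$ and return to Step 1.

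**Theorem 5.1** *Let Assumption 1.1 hold, $\mathcal Z\ne\emptyset$ and $\rho\in(0,1)$. Then both versions are well defined, $\tau_k\downarrow0$, and $R(\omega^k)/\tau_k$ converges to a point within distance $\beta$ of $R(\omega^0)$. The whole sequence $w^k$ converges to the solution described by (12), where $(c,a,b)=\lim H(w^k)/\tau_k$.*

*Proof* Let $v^k=R(\omega^k)/\tau_k$. By (15),

$$\|v^{k+1}-v^k\|\le B(\tau_k)-B(\tau_{k+1}).$$

Inductively, $\|v^k-v^0\|\le\beta$, so $R(\omega^k)\in\operatorname{int}\mathcal C$. Thus $R$ is $C^1$ near $\omega^k$, and $d^k$ exists by Theorem 4.1. As $\gamma\downarrow0$, the left side of (15) is $o(\gamma)$, whereas the right side is $\gamma\tau_k^2B'(\tau_k)+o(\gamma)$ with $B'>0$. So Step 2 terminates. The increments of $v^k$ are summable, so $v^k\to v^\infty\in\operatorname{int}\mathcal C$.

Suppose that $\tau_k\to\bar\tau>0$. Then $R(\omega^k)\to\bar\tau v^\infty\in\operatorname{int}\mathcal C$. By Theorem 4.1, $R$ has a $C^1$ inverse on $\operatorname{int}\mathcal C$. In Version I this is because $\mathcal Z\ne\emptyset$, and in Version II because $\zeta^0$ is strictly feasible. Hence $\omega^k$ and $d^k$ converge, and the two expansions above are uniform in $k$. So (15) holds for all $\gamma$ below a positive constant independent of $k$. Since the first trial value is at least 1, the numbers $\gamma_k$ are bounded away from zero. This contradicts $\bar\tau>0$.

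Therefore $\tau_k\downarrow0$, and Theorem 4.2 applies. □

## 6 Rate of convergence

In this section we obtain a fast rate from an error bound. We say that *the error bound holds at $\zeta^*\in\mathcal Z$* if for some $C$,

$$\operatorname{dist}(\zeta,\mathcal Z)\le C\,\|\phi_{\rm FB}(F(\zeta),G(\zeta))\|\qquad\text{for all }\zeta\text{ near }\zeta^*. \tag{16}$$

By [2], this is equivalent to the usual error bound with the natural residual.

**Theorem 6.1** *In the setting of Theorem 5.1, let $F'$ and $G'$ be locally Lipschitz. Suppose that the error bound holds at the limit $\zeta^*$, and that $(x^*,y^*)$ lies in the relative interior $\operatorname{ri}\mathcal S$. Then the errors $\epsilon_k=\|\omega^k-\omega^*\|$ satisfy*

$$\epsilon_{k+1}=O\big(\epsilon_k^2\ln(1/\epsilon_k)\big)\qquad\text{and}\qquad\epsilon_k=O\big(\vartheta^{2^k}\big)\ \text{ for some }\vartheta\in(0,1).$$

*Proof* We consider large $k$ and often omit the index. All constants are independent of $k$.

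Let $\mathcal W=H^{-1}(0)$. This is the graph of $(x,y)\mapsto(F+G)^{-1}(x+y)$ over $\mathcal S$. Near $w^*$ it is therefore a $C^1$ manifold. Let $\mathcal T$ be its tangent space at $w^*$. For $\bar w\in\mathcal W$ near $w^*$ we have $\bar z=\bar x+\bar y$, and $z^*\pm2(\bar z-z^*)\succeq0$ because $(x^*,y^*)\in\operatorname{ri}\mathcal S$. Consequently,

$$0\le L_{\bar x},\,L_{\bar y}\le L_{\bar z},\qquad\tfrac12L_{z^*}\le L_{\bar z}\le\tfrac32L_{z^*}. \tag{17}$$

In particular, the nonzero eigenvalues of $L_{\bar z}$ are bounded away from zero. By (2), (4), (5) and (16), there is $\sigma>0$ with

$$x^k,\,y^k\succeq f^k\succeq\sigma\tau_ke,\qquad\operatorname{dist}(w^k,\mathcal W)=O(\tau_k). \tag{18}$$

*Step 1: $H$ is nearly linear on segments to $\mathcal W$.* Let $\bar w=\bar w^k\in\mathcal W$ be any sequence with $h:=w-\bar w=O(\tau)$. Put $w_\theta=\bar w+\theta h$. We show that, uniformly in $\theta\in(0,1]$,

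$$H(w_\theta)-\theta H'(w_\theta)h=O(\theta^2\tau^2). \tag{19}$$

By (18), $x_\theta,y_\theta,z_\theta\succeq\theta\sigma\tau e$. On $\mathcal K\times\mathcal K$ we have $\phi_\rho=\rho(x+y)+(1-\rho)x\circ y-\rho N$. Thus all terms of $H$ except $N$ have locally Lipschitz derivatives, and only $N$ needs attention.

Let $\Delta x=x_\theta-\bar x$, and define $\Delta y$, $\Delta z$ similarly. All three are $O(\theta\tau)$. From $z_\theta^2=x_\theta^2+y_\theta^2$ and $\bar z^2=\bar x^2+\bar y^2$ we get

$$\begin{aligned}g:=(\Delta z)^2-(\Delta x)^2-(\Delta y)^2&=2L_{z_\theta}\big[\Delta z-N'(x_\theta,y_\theta)(\Delta x,\Delta y)\big]\\&=-2\big[L_{\bar z}\Delta z-L_{\bar x}\Delta x-L_{\bar y}\Delta y\big].\end{aligned}$$

By (17), the last expression lies in the range of $L_{\bar z}$, so $g=L_{\bar z}\tilde g$ with $\tilde g=O(\theta^2\tau^2)$. Also $L_{z_\theta}^{-1}L_{\bar z}=I-L_{z_\theta}^{-1}L_{\Delta z}$ is bounded. Hence the first bracket is $O(\theta^2\tau^2)$, which proves (19).

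By (19), the derivative of $\theta\mapsto H(w_\theta)/\theta$ is $O(\tau^2)$. Therefore

$$H(w_\theta)=\theta H(w)+O(\tau^2). \tag{20}$$

*Step 2: the full Newton step lands within $O(\tau^2)$ of $\mathcal W$.* Let $d=-H'(w)^{-1}H(w)$. By (19) with $\theta=1$,

$$H'(w)(w+d-\bar w)=O(\tau^2). \tag{21}$$

Lemma 4.1 gives $\|H'(w)^{-1}\|=O(1/\tau)$. Taking $\bar w$ nearest to $w$, we obtain $d=O(\tau)$. Here the penalty does the work of the regularization in the Levenberg–Marquardt analysis of [20].

From now on let $\bar w$ be a point of $\mathcal W$ nearest to $w+d$, and put $\nu=w+d-\bar w$. We still have $w-\bar w=O(\tau)$, so (20) and (21) apply. We claim that $\nu=O(\tau^2)$.

Otherwise, along a subsequence, $\|\nu\|/\tau^2\to\infty$ and $\nu/\|\nu\|$ tends to a unit vector $(u,v,\eta)$. This vector is orthogonal to $\mathcal T$, since $\nu$ is normal to $\mathcal W$ at $\bar w$. The operators $H'(w^k)$ are bounded, so (21) gives $H'(w^k)(u,v,\eta)\to0$. Thus $u=F'(\zeta^*)\eta$, $v=G'(\zeta^*)\eta$ and $\langle u,v\rangle\ge0$. Since $s^k$ and $z^k$ have the same limit, (10) gives

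$$N'(x^k,y^k)(u,v)\to u+v .$$

As $\|N'\|\le1$, it follows that $\langle u,v\rangle=0$.

Let $g^k=L_{z^k}^{-1}(u+v)$. The pair $(L_{x^k}g^k,L_{y^k}g^k)=N'(x^k,y^k)^*(u+v)$ has norm at most $\|(u,v)\|$, and its inner product with $(u,v)$ tends to $\|(u,v)\|^2$. So it converges to $(u,v)$, and

$$L_{f^k}g^k=L_{x^k}g^k+L_{y^k}g^k-(u+v)\to0 .$$

By (18), $\tau_kg^k\to0$. Since $w^k-\bar w^k=O(\tau_k)$, we conclude that $L_{\bar x^k}g^k\to u$ and $L_{\bar y^k}g^k\to v$. By (17), projecting $g^k$ onto the range of $L_{z^*}$ leaves these two vectors unchanged and makes $g^k$ bounded. A cluster point $g$ then satisfies $u=L_{x^*}g$ and $v=L_{y^*}g$.

The operators $L_{x^*},L_{y^*}\ge0$ commute, and $\langle u,v\rangle=0$. Expanding $g$ in a common eigenbasis gives $g=g_1+g_2$ with $L_{y^*}g_1=0$ and $L_{x^*}g_2=0$. For $A=L_{g_1-g_2}$ we have $Ax^*=u$ and $Ay^*=-v$. By Lemma 2.1(b), the pairs

$$\big(\exp(tA)x^*,\ \exp(-tA)y^*\big)=(x^*+tu,\ y^*+tv)+O(t^2)$$

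are complementary. Hence the right side of (16) is $o(t)$ at $\zeta^*+t\eta$. It follows that $\operatorname{dist}(w^*+t(u,v,\eta),\mathcal W)=o(t)$, so $(u,v,\eta)\in\mathcal T$. This contradiction proves the claim.

*Step 3: long steps are accepted.* For $\alpha\in[0,1)$ we have $w+\alpha d=w_{1-\alpha}+\alpha\nu$. By (20), Step 2 and the local Lipschitz continuity of $H$,

$$R(\omega^k+\alpha d^k)=(1-\alpha)R(\omega^k)+O(\tau_k^2) \tag{22}$$

uniformly in $\alpha$ for Version I. In Version II, $d=(F'(\zeta^k)d^k,G'(\zeta^k)d^k,d^k)$. Linearizing $F$ and $G$ costs $O(\|d^k\|^2)=O(\tau_k^2)$, so (22) holds as well.

Thus the left side of (15) is at most $C(1+\gamma)\tau_k^2$ for some $C>0$. With $t_k=1-\ln\tau_k$ and $\ell=\ln(1+\gamma)$, the right side equals $\tau_k\beta\ell/(t_k(t_k+\ell))$. This is at least $\tau_k\beta/(3t_k)$ when $\ell\ge t_k/2$. So for large $k$, every $\gamma$ between $\beta/(12C\tau_kt_k)$ and twice that number satisfies (15). This interval contains a trial value, and hence

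$$\tau_{k+1}\le(12C/\beta)\,\tau_k^2\,t_k .$$

Equivalently, $t_{k+1}\ge2t_k-\ln t_k-C'$ for a constant $C'$. Then $t_k$ grows geometrically, $\sum_k(\ln t_k+|C'|)/t_k<\infty$, and therefore $\inf_kt_k/2^k>0$. Finally, $\epsilon_k\le\sum_{j\ge k}\|d^j\|=O(\tau_k)$, while $\beta\tau_k\le\|R(\omega^k)\|=O(\epsilon_k)$. Both assertions follow. □

The relative interior condition is automatic when the solution is unique. We now show that a small $\rho$ enforces it in general.

**Theorem 6.2** *Let Assumption 1.1 hold with $F'$ and $G'$ locally Lipschitz. Suppose that $\mathcal Z\ne\emptyset$ and that the error bound holds at every solution. Then Algorithm 5.1 converges at the rates of Theorem 6.1 in each of the following cases.*

(a) *The solution is unique, and $\rho\in(0,1)$ is arbitrary.*

(b) *The start satisfies $x^0\circ y^0\succ0$, as the explicit start of Version I does, and $0<\rho<\rho_0$. Here $\rho_0>0$ depends only on the problem and the start.*

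*Proof* Only (b) needs proof. By (2), $f^0=L_{p^0}^{-1}(x^0\circ y^0)\succ0$. So as $\rho$ ranges over $[0,1]$, $R(\omega^0)$ ranges over a compact segment of $\operatorname{int}\mathcal C$. By Theorem 5.1, the triple $(c,a,b)$ in (12) lies in a compact subset of $\operatorname{int}\mathcal K\times\mathcal K\times\mathcal K$ that does not depend on $\rho$.

Fix $\bar\pi=(\bar x,\bar y)\in\operatorname{ri}\mathcal S$, let $\rho\le1/2$, and let $\pi^*=(x^*,y^*)$ be the limit. By (12) and (14),

$$\langle\bar x,E_c(x^*)\rangle+\langle\bar y,E_c(y^*)\rangle\le\langle b,\bar x\rangle+\langle a,\bar y\rangle+4\langle e,c\rangle .$$

Put $u=\rho e+(1-\rho)x^*$. By (2), $\langle P_{u^{-1/2}}\bar x,e\rangle=\langle\bar x,u^{-1}\rangle$ is bounded independently of $\rho$. So $P_{u^{-1/2}}\bar x\preceq C_1e$ with $C_1$ independent of $\rho$, and

$$\bar x\preceq C_1u\preceq C_1(\rho e+x^*). \tag{23}$$

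Let $\bar e$ be the sum of the spectral idempotents of $\bar x$ with positive spectral values, and choose $\mu>0$ with $\mu\bar e\preceq\bar x$. Since $\bar\pi\in\operatorname{ri}\mathcal S$, a multiple of $\bar x$ dominates $x^*$. Thus $\langle x^*,e-\bar e\rangle=0$. By Lemma 2.1(d), $\bar e\circ x^*=x^*$, and so $P_{\bar e}x^*=x^*$. Applying $P_{\bar e}$ to (23) gives $\bar x\preceq C_1(\rho\bar x/\mu+x^*)$. Hence $\bar x\preceq2C_1x^*$ when $\rho\le\mu/(2C_1)$. The same argument applies to $\bar y$. This defines $\rho_0$.

Let $\rho<\rho_0$ and $\pi_t=\pi^*+t(\pi^*-\bar\pi)$. For small $t>0$, the pair $\pi_t$ is complementary, by the bounds just proved and Lemma 2.3. For $t\in[-1,0]$, it lies in $\mathcal S$. Define the $C^1$ curve

$$\zeta_t=(F+G)^{-1}\big(s^*+t(s^*-\bar s)\big).$$

Then $(F(\zeta_t),G(\zeta_t))=\pi_t$ for $t\in[-1,0]$, and hence $(F(\zeta_t),G(\zeta_t))=\pi_t+o(t)$ as $t\downarrow0$. By (16), $\operatorname{dist}(\pi_t,\mathcal S)=o(t)$.

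If $\pi^*\notin\operatorname{ri}\mathcal S$, some linear functional $l$ attains its maximum over $\mathcal S$ at $\pi^*$ and has $l(\bar\pi)<l(\pi^*)$. Then $l(\pi_t)$ exceeds this maximum by a fixed positive multiple of $t$, a contradiction. So $\pi^*\in\operatorname{ri}\mathcal S$, and Theorem 6.1 applies. □

**Example 6.1** The hypotheses allow every solution to be nonisolated and to violate strict complementarity. Identify $\mathcal K^3$ with the positive semidefinite $2\times2$ matrices, and let

$$G(\zeta)=\zeta=\begin{pmatrix}t&\varepsilon\\\varepsilon&\delta\end{pmatrix},\qquad F(\zeta)=\begin{pmatrix}0&\varepsilon\\\varepsilon&\delta\end{pmatrix}.$$

The solutions are the matrices $\operatorname{diag}(t,0)$ with $t\ge0$, and $F(\zeta)+G(\zeta)$ is singular at each of them. The off-diagonal entry of $F(\zeta)\circ\zeta=p\circ f$ is $\varepsilon(t/2+\delta)$. So $\varepsilon=O(\|f\|)$ near a solution with $t>0$. At $\varepsilon=0$ we have $f_{22}=2\delta-\sqrt2|\delta|$, so also $\delta=O(\|f\|)$ by Lipschitz continuity. This gives (16) at these solutions, and positive homogeneity extends it to the origin.

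## 7 Conclusions

Over second-order cones, we have determined the residuals at which the penalized FB system is injective for all symmetric positive definite linear problems. Under Assumption 1.1, residuals in the interior of any symmetric cone avoid both the nonsmooth points and the singular Jacobians of the system. A step size rule that keeps the residual there gives the globalization asked for in [17], for solvable monotone problems and from admissible starting points, with $\phi_\rho$ unchanged.

We have not determined the rate when the limit lies on the relative boundary of $\mathcal S$, which can happen if $\rho$ is not small. Iteration bounds and the numerical behavior of Algorithm 5.1 also remain to be studied.
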